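# Sharp Worst-Case Limits of Randomized SVD with Bounded Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dashSVD algorithm of Feng, Yu, Xie and Tang accelerates the randomized SVD by shifting its power iteration. Its shifts are nondecreasing and at most $\sigma_l^2/2$, where $l$ is the block size. We determine how far this technique can be improved, in exact arithmetic and with a Gaussian start. Fix the target rank $k<l$, the per vector error $\epsilon$ and a cap $\theta<1$, and let the dimension $n$ grow. For shifts in $[0,\theta\sigma_l^2]$, the optimal worst-case number of iterations is $(1+o(1))\log n/(2E_\theta(\epsilon))$, with an explicit function $E_\theta$. The lower bound holds even if the shifts are chosen with full knowledge of the matrix and the random start. At $\theta=1/2$ the optimum is attained by dashSVD itself, which in this limit exactly halves the worst-case error of the unshifted iteration. As $\epsilon\to0$, the best speed-up is 2 at $\theta=1/2$, and it grows like $1.81/\sqrt{1-\theta}$ as $\theta\to1$. For each $p\ge2$ we also construct a matrix on which $p$ unshifted steps give error at most $(8p)^{-2p}$, dashSVD gives error $\Theta(p^{-2})$, and the exact shift $\sigma_l^2/2$ gives constant error.

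## 1 Introduction

The truncated singular value decomposition (SVD) underlies principal component analysis and low-rank approximation. For large sparse data it is often computed by multiplying a random block of $l$ vectors repeatedly by $\mathbf{AA}^{\mathrm T}$ [7]. The number $p$ of these power iterations dominates the cost.

Feng, Yu, Xie and Tang [6] reduce $p$ by using $\mathbf{AA}^{\mathrm T}-\alpha\mathbf I$ instead. Their algorithm, dashSVD, raises $\alpha$ dynamically towards $\sigma_l^2/2$. They measure speed-ups of 1.45X to 1.73X over an unshifted code. Their error bound depends on the singular value gaps and on the shifts that happen to be generated. It therefore leaves open how much dashSVD is guaranteed to gain, whether a better rule could gain more, and what a higher cap on the shifts would be worth.

In this work, we answer these questions for the worst-case per vector error (PVE), the main accuracy criterion of [6]. In the first two results below, $k<l$, $\epsilon$ and $\theta<1$ are fixed and $n\to\infty$.

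- **The exact cost of a cap.** With shifts in $[0,\theta\sigma_l^2]$, a total of $(1+o(1))\log n/(2E_\theta(\epsilon))$ iterations is necessary and sufficient for error $\epsilon$, where $E_\theta$ is given in (4). The lower bound has a non-asymptotic form and covers all shift sequences on one matrix simultaneously. For $\theta>1/2$, the optimal distribution of shifts puts a positive fraction at the cap and spreads the rest over an interval separated from the cap by a gap.
- **The optimality of dashSVD under its own restrictions.** The threshold for dashSVD is $\log n/(2\log(1+2\epsilon))$ iterations, against $\log n/(2\log(1+\epsilon))$ without shifts. No rule with shifts in $[0,\sigma_l^2/2]$ has a smaller threshold. For $k\ge2$, neither does any convergent rule with nonnegative nondecreasing shifts, even without a cap. An improvement must give up both restrictions.
- **The harm that shifts can do.** The shift $\sigma_l^2/2$, which dashSVD tries to approximate, can need $\Omega(n/l)$ iterations to reach constant accuracy. On the same example dashSVD has error $\Theta(p^{-2})$ after $p$ steps, while the unshifted error is exponentially small. Once its shift has settled, dashSVD never loses more than this order against the unshifted iteration.

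All results assume exact arithmetic, a Gaussian start and a prescribed number of iterations. The stopping rule of [6] is not analyzed.

Section 2 recalls the shifted power iteration. Section 3 solves the underlying polynomial problem and gives the matching bounds. Section 4 evaluates the speed-up and presents the example, and Section 5 concludes. The proof of the upper bounds is in Appendix A.

### 1.1 Related Work

Gap-free analysis of randomly started iterations goes back to Kuczyński and Woźniakowski [9]. Musco and Musco [10] introduced the PVE and proved that $O(\log n/\epsilon)$ power iterations or $O(\log n/\sqrt\epsilon)$ block Krylov iterations suffice. Tropp and Webber [15] gave spectral error bounds with explicit constants for both methods. Epperly and Webber [4] obtained sharp bounds for the randomized SVD without power iteration.

For spectral low-rank approximation in high dimension, arbitrary algorithms need $\Omega(\log n/\sqrt\epsilon)$ matrix-vector products at rank one [1] and $\Omega(k/\sqrt\epsilon)$ at rank $k$ [17]. These bounds do not detect a cap on the shifts, under which the dependence on accuracy is $1/\epsilon$. Like the hard instance in [1], ours is a spike above a grid of highly repeated singular values.

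Without a cap, Chebyshev zeros are the classical optimal shifts [8, 16]. Scaling a polynomial filter by a current Ritz value, as our Algorithm 2 does, is an idea from Rutishauser's subspace iteration [12].

Inequalities for polynomials with restricted zeros go back at least to Erdős [5]. For real polynomials of degree $p$ with zero-free regions of size $r$ at the endpoints, the Markov factor is known to have order $p/\sqrt r$ up to constants [2]. This anticipates the order $1/\sqrt{1-\theta}$ of our speed-up. Here we need, and find, the exact exponential growth rate outside the interval. The extremal measure has an atom and a gap, as in the theory of incomplete polynomials [13, 14].

## 2 Preliminary

### 2.1 Randomized SVD with Shifted Power Iteration

Let $1\le k<l$, and let $\mathbf A$ be a real matrix with $l\le\operatorname{rank}\mathbf A\le n$. Put $\mathbf M=\mathbf{AA}^{\mathrm T}$ and $\lambda_i=\sigma_i(\mathbf A)^2$. For a standard Gaussian matrix $\mathbf\Omega$ with $l$ columns, the shifted power iteration is

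$$\mathbf Q_0=\operatorname{orth}(\mathbf{A\Omega}),\qquad \mathbf Q_t=\operatorname{orth}\big((\mathbf M-\alpha_t\mathbf I)\mathbf Q_{t-1}\big).$$

The shifts are **$\theta$-bounded** if $0\le\alpha_t\le\theta\lambda_l$ for all $t$, where $0\le\theta<1$. Then every $\mathbf Q_t$ has $l$ columns almost surely.

The output is obtained from the SVD of $\mathbf Q_p^{\mathrm T}\mathbf A$. The variance captured by the $i$-th computed left singular vector is the Ritz value $\hat\lambda_i(p)$, the $i$-th largest eigenvalue of $\mathbf Q_p^{\mathrm T}\mathbf{MQ}_p$. So the PVE of [6, 10] is

$$\epsilon_{\rm PVE}(p)=\max_{i\le k}\frac{\lambda_i-\hat\lambda_i(p)}{\lambda_{k+1}}.$$

Algorithm 1 is the iteration of dashSVD [6, Alg. 2]. In exact arithmetic, the variant for tall matrices in [6] is the same iteration applied to $\mathbf A^{\mathrm T}$.

> **Algorithm 1: The dashSVD iteration**
> 1. Set $\mathbf Q_0=\operatorname{orth}(\mathbf{A\Omega})$ and $\alpha_1=0$.
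> 2. For $t=1,\dots,p$:
>    - compute $\mathbf Z=(\mathbf M-\alpha_t\mathbf I)\mathbf Q_{t-1}$, $\mathbf Q_t=\operatorname{orth}(\mathbf Z)$ and $s_t=\sigma_l(\mathbf Z)$;
>    - set $\alpha_{t+1}=\max\{\alpha_t,(s_t+\alpha_t)/2\}$.

If $0\le\alpha_t\le\lambda_l/2$, then $\sigma_l(\mathbf M-\alpha_t\mathbf I)=\lambda_l-\alpha_t$. This gives [6, Propositions 2 and 3]

$$\hat\lambda_l(t-1)\le s_t+\alpha_t\le\lambda_l. \tag{1}$$

By induction, the shifts of dashSVD are $\frac12$-bounded.

We write $\mathbf P_I$ for the spectral projector of $\mathbf M$ on a set $I$. The **weight** of a unit vector $\mathbf y$ on $I$ is $\|\mathbf P_I\mathbf y\|^2$. For a polynomial $q$, we write $\|q\|=\max_{[0,1]}|q|$.

### 2.2 Basic Tools

We use four standard facts.

- **Gaussian singular values** [3]. For a $\nu\times l$ standard Gaussian matrix with $\nu\ge l$, each of the events $\sigma_l<\sqrt\nu-\sqrt l-t$ and $\sigma_1>\sqrt\nu+\sqrt l+t$ has probability at most $e^{-t^2/2}$.
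- **Markov's polynomial inequality** [2]. If $\deg q\le p$, then $\|q'\|\le2p^2\|q\|$.
- **Harnack's inequality** [11]. If $h\ge0$ is harmonic in the right half-plane and $0<w_1<w_2$, then $h(w_2)\ge(w_1/w_2)h(w_1)$.
- **Principle of descent** [13]. Let $V_\mu(x)=\int\log|x-a|\,d\mu(a)$. If probability measures $\mu_d$ on $[0,1]$ converge weakly to $\mu$ and $x_d\to x$, then $\limsup V_{\mu_d}(x_d)\le V_\mu(x)$.

## 3 The Limits of Bounded Shifts

In this section, we first find how fast a polynomial with zeros in $[0,\theta]$ can grow. Then we turn this into a lower bound for the randomized SVD, and show that dynamic shifts attain it.

### 3.1 The Optimal Growth Rate of a Shift Polynomial

For $\theta\le1/2$, set $b=0$. For $1/2<\theta<1$, let $b\in(0,\theta)$ solve

$$\operatorname{artanh}v=u\operatorname{artanh}(u/v),\qquad u=\sqrt{1-b/\theta},\quad v=\sqrt{1-b}. \tag{2}$$

Since $v^2-u^2=b(1-\theta)/\theta$, this equation is equivalent to

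$$2\log(1+v)+(1-u)\log\frac1b=u\log\frac{(u+v)^2\theta}{1-\theta}. \tag{3}$$

The left side minus the right side tends to $\log\frac{1-\theta}{\theta}<0$ as $b\to0$, and to a positive number as $b\to\theta$. Hence a solution exists. Its uniqueness is shown in Remark 1. For every $\theta\in[0,1)$, define

$$E_\theta(\epsilon)=\int_1^{1+\epsilon}\frac{\sqrt{1-b/x}}{x-\theta}\,dx. \tag{4}$$

In particular, $E_0(\epsilon)=\log(1+\epsilon)$ and $E_{1/2}(\epsilon)=\log(1+2\epsilon)$.

**Proposition 1.** *Suppose $q$ has degree $p$ and all its zeros lie in $[0,\theta]$. Then, for every $\epsilon>0$,*

$$|q(1+\epsilon)|\le e^{pE_\theta(\epsilon)}\|q\|.$$

*Proof.* If $\theta\le1/2$, each zero contributes at most $1+\epsilon/(1-\theta)=e^{E_\theta(\epsilon)}$ to $q(1+\epsilon)/q(1)$, and we are done.

Let $\theta>1/2$ and $\|q\|=1$. The function $w(z)=\sqrt{1-b/z}$ maps the complement of $[0,b]$ in the Riemann sphere conformally onto the right half-plane. It satisfies $w(\theta)=u$, $w(1)=v$ and $w(\infty)=1$. For $a\in(b,\theta]\cup\{\infty\}$, the Green function with pole $a$ is

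$$g_a(z)=\log\left|\frac{w(z)+w(a)}{w(z)-w(a)}\right|.$$

Put $U=g_\infty-ug_\theta$. Equation (2) says that $U(1)=0$. Differentiation gives

$$U'(x)=\frac{w(x)}{x-\theta}\qquad(x>b,\ x\ne\theta). \tag{5}$$

Thus $U(1+\epsilon)=E_\theta(\epsilon)$.

Let $Z$ be the multiset of zeros of $q$ in $(b,\theta]$, and define $h$ by

$$pg_\infty-\log|q|=h+\sum_{a\in Z}g_a. \tag{6}$$

The logarithmic singularities cancel, so $h$ is harmonic off $[0,b]$, including at infinity. Since $|q|\le1$ on $[0,b]$, the minimum principle gives $h\ge0$.

Let $x=1+\epsilon$ and $W=w(x)>v$. The function $t\operatorname{artanh}'(t)/\operatorname{artanh}(t)$ increases on $(0,1)$, because the power series of $\operatorname{artanh}$ has nonnegative coefficients. It follows that

$$y\mapsto\frac{\operatorname{artanh}(y/W)}{\operatorname{artanh}(y/v)}$$

decreases on $(0,v)$, starting from $v/W$. Its value at $y=w(a)$ is $g_a(x)/g_a(1)$.

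Set $\kappa=g_\theta(x)/g_\theta(1)$. We have shown that $g_a(x)\ge\kappa g_a(1)$ for $a\in Z$, and that $\kappa\le v/W$. By Harnack's inequality in the variable $w$, also $h(x)\ge\kappa h(1)$. Using (6) and $|q(1)|\le1$, we obtain

$$pg_\infty(x)-\log|q(x)|\ge\kappa pg_\infty(1)=\kappa pu\,g_\theta(1)=pu\,g_\theta(x).$$

This is $\log|q(x)|\le pU(x)$. ∎

Call a nonconstant polynomial $q$ a **$\theta$-cycle** if its zeros lie in $[0,\theta]$ and $q(1)=\|q\|=1$. Such a polynomial increases on $[\theta,\infty)$, so

$$\max_{[0,z]}|q|=q(z)\qquad\text{for all }z\ge1. \tag{7}$$

**Proposition 2.** *For all $\theta\in[0,1)$ and $\epsilon,\eta>0$, there is a $\theta$-cycle $q$, of some degree $d$, with $\log q(1+\epsilon)\ge d\,(E_\theta(\epsilon)-\eta)$.*

*Proof.* For $\theta\le1/2$, take $q=(x-\theta)/(1-\theta)$. For $\theta>1/2$, consider

$$d\mu(a)=u\,d\delta_\theta(a)+\frac1\pi\sqrt{\frac{b-a}{a}}\,\frac{\mathbf 1_{(0,b)}(a)}{\theta-a}\,da. \tag{8}$$

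We use the elementary integral

$$\frac1\pi\int_0^b\sqrt{\frac{b-a}a}\,\frac{da}{z-a}=1-w(z).$$

At $z=\theta$ it shows that $\mu$ is a probability measure. With partial fractions it gives $\int d\mu(a)/(z-a)=w(z)/(z-\theta)$.

By (5) and analytic continuation, $V_\mu-V_\mu(1)=U$ off $[0,b]$. The identity extends by continuity to $[0,b]$, where $U=0$. By (5), $U$ decreases on $(b,\theta)$ and increases on $(\theta,1)$. Hence $U\le0$ on $[0,1]$.

Now let $\mu'=(1-\tau)\mu+\tau\delta_0$ with $0<\tau<1$. On $[0,\theta]$,

$$V_{\mu'}(x)-V_{\mu'}(1)=(1-\tau)U(x)+\tau\log x\le\tau\log\theta<0.$$

Let $q_d$ have its zeros at the $(j-\frac12)/d$ quantiles of $\mu'$, for $j=1,\dots,d$, and normalize it by $q_d(1)=1$. By the principle of descent, $|q_d|\le1$ on $[0,\theta]$ for large $d$. Since $q_d$ increases from a nonnegative value on $[\theta,1]$, it is a $\theta$-cycle. Finally,

$$d^{-1}\log q_d(1+\epsilon)\to(1-\tau)E_\theta(\epsilon)+\tau\log(1+\epsilon).$$

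Choose $\tau$ small and then $d$ large. ∎

*Remark 1.* Both proofs work for any solution $b$ of (2). Together they identify $E_\theta(\epsilon)$ as the supremum of $\log q(1+\epsilon)/\deg q$ over all $\theta$-cycles. Since $E_\theta'(0)=\sqrt{1-b}/(1-\theta)$, the solution $b$ is unique.

### 3.2 A Lower Bound for Every Shift Rule

The next theorem holds on a single event for all shift sequences. The shifts may therefore depend on $\mathbf A$ and $\mathbf\Omega$ in any way.

**Theorem 1.** *Suppose $p\ge1$, $\xi>0$, $0<\delta<1$ and $n\ge128lp^2$. Put $C=512(1+\xi)lp^4/(\delta n)$. There is a diagonal $n\times n$ matrix $\mathbf A$ for which the following hold with probability at least $1-\delta-4p^2e^{-n/(256p^2)}$.*

*(a) For every $\theta\in[0,1)$ and all $\theta$-bounded shifts,*

$$\epsilon_{\rm PVE}(p)\ge\xi\big(1-Ce^{2pE_\theta(\xi)}\big).$$

*(b) If $k\ge2$, then for every infinite sequence $0\le\alpha_1\le\alpha_2\le\cdots$ under which $\epsilon_{\rm PVE}(t)\to0$ as $t\to\infty$,*

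$$\epsilon_{\rm PVE}(p)\ge\xi\big(1-4C(1+2\xi)^{2p}\big).$$

*Proof.* Let $J=4p^2$ and $\nu=\lfloor(n-1)/J\rfloor$, so that $\nu\ge n/(2J)\ge16l$. Give $\mathbf M$ the simple eigenvalue $1+\xi$, the eigenvalues $1/J,2/J,\dots,1$ with multiplicity $\nu$ each, and zeros otherwise. Take $\mathbf A=\mathbf M^{1/2}$. Then $\lambda_2=\dots=\lambda_l=1$.

With the stated probability, the row of $\mathbf\Omega$ belonging to $1+\xi$ has squared norm at most $l/\delta$, and each of the $J$ blocks of $\nu$ rows has smallest singular value at least $\sqrt\nu/2$. We work on this event.

Let $q_t(x)=\prod_{j\le t}(x-\alpha_j)$. Every point of $[0,1]$ is within $1/J$ of a grid point $j/J$ with $j\ge1$. By Markov's polynomial inequality, $|q_p|\ge\|q_p\|/2$ at some such grid point.

For a unit vector $\mathbf z\in\mathbb R^l$, consider $q_p(\mathbf M)\mathbf{A\Omega z}$. Its squared norm is at least $\nu\|q_p\|^2/(16J)$. Its squared component on the eigenvalue $1+\xi$ is at most $(1+\xi)q_p(1+\xi)^2l/\delta$. So every unit vector in the range of $\mathbf Q_p$ has weight at most $Cq_p(1+\xi)^2/\|q_p\|^2$ on that eigenvalue. All other eigenvalues are at most 1, and therefore

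$$\epsilon_{\rm PVE}(p)\ge1+\xi-\hat\lambda_1(p)\ge\xi\left(1-C\,\frac{q_p(1+\xi)^2}{\|q_p\|^2}\right). \tag{9}$$

Proposition 1 now gives (a).

For (b), one of the $p+1$ smallest grid points, say $x_*$, is not a zero of $q_p$. It satisfies $x_*\le1/(2p)$. Suppose that $\alpha_p\ge(1+x_*)/2$. Then for all $t>p$ we have $\alpha_t\ne x_*$ and $|1-\alpha_t|\le|x_*-\alpha_t|$. So $|q_t(1)/q_t(x_*)|$ stays bounded. Hence there is $c>0$ such that, for all $t\ge p$, every unit vector in the range of $\mathbf Q_t$ has weight at most $1-c$ on the eigenvalue 1.

The span of the two leading Ritz vectors contains a unit vector orthogonal to the top eigenvector. Its Rayleigh quotient shows that $\hat\lambda_2(t)\le1-c/J$ for all $t\ge p$. This contradicts convergence.

Consequently $\alpha_t\le\frac12+\frac1{4p}$ for $t\le p$, and

$$\frac{q_p(1+\xi)}{q_p(1)}\le(1+2\xi)^p\Big(1-\frac1{2p}\Big)^{-p}\le2(1+2\xi)^p.$$

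Substituting this in (9) proves (b). ∎

### 3.3 Dynamic Shifts That Attain the Bound

Proposition 2 supplies good shifts relative to the unknown $\lambda_l$. Algorithm 2 replaces $\lambda_l$ by the smallest current Ritz value. This value is at most $\lambda_l$, so the shifts are $\theta$-bounded. Computing it needs no extra pass over $\mathbf A$, because the next step uses $\mathbf{MQ}$ anyway.

> **Algorithm 2: Power iteration with a dynamically scaled cycle of shifts**
>
> Input: $\mathbf A$, $l$, $p$, and the zeros $a_1,\dots,a_d$ of a $\theta$-cycle.
> 1. Set $\mathbf Q=\operatorname{orth}(\mathbf{A\Omega})$ and perform $p\bmod d$ unshifted steps.
> 2. Repeat $\lfloor p/d\rfloor$ times:
>    - set $c=\lambda_{\min}(\mathbf Q^{\mathrm T}\mathbf{MQ})$;
>    - for $j=1,\dots,d$, set $\mathbf Q=\operatorname{orth}(\mathbf{MQ}-ca_j\mathbf Q)$.

The analysis of dashSVD has an additional difficulty. At $\alpha=\lambda_l/2$, the eigenvalues $0$ and $\lambda_l$ are amplified equally, so eigenvalues near zero are hardly damped. The next lemma shows that the update rule removes their weight before the shift becomes large.

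**Lemma 1.** *In Algorithm 1, almost surely, the following hold for all $t\ge1$.*

*(i) $2\alpha_{t+1}=s_t+\alpha_t$ and $s_t\ge\alpha_{t+1}>0$.*

*(ii) $\|\mathbf P_{[0,y]}\mathbf Q_t\|\le y/\alpha_{t+1}$ for every $y>0$.*

*(iii) If $c=2\alpha_{t+1}$, $p>t$ and $0<\delta<1$, then*

$$\hat\lambda_l(p)\ge(1-\delta)c\left[1-(2\delta\lambda_l/c)^2-(1-\delta)^{2(p-t)}\right].$$

*Proof.* (i) It suffices to show that $s_t\ge\alpha_t$ and $s_t>0$. This holds for $t=1$, since the range of $\mathbf Q_0$ lies in that of $\mathbf M$. Assume it for $t$, and put $\mathbf B=\mathbf M-\alpha_t\mathbf I$. The inequality $\|\mathbf{By}\|^2\le\|\mathbf y\|\|\mathbf B^2\mathbf y\|$ gives $\sigma_l(\mathbf{BQ}_t)\ge s_t$. Hence

$$s_{t+1}\ge s_t-(\alpha_{t+1}-\alpha_t)=\alpha_{t+1}>0.$$

(ii) Each unit vector in the range of $\mathbf Q_j$ equals $(\mathbf M-\alpha_j\mathbf I)\mathbf z$ for some $\mathbf z$ in the range of $\mathbf Q_{j-1}$ with $\|\mathbf z\|\le1/s_j$. So, for any set $I$ and $0\le t_1<t_2$,

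$$\|\mathbf P_I\mathbf Q_{t_2}\|\le\Big\|\mathbf P_I\prod_{j=t_1+1}^{t_2}\frac{\mathbf M-\alpha_j\mathbf I}{s_j}\,\mathbf Q_{t_1}\Big\|. \tag{10}$$

We may assume $y<\alpha_{t+1}$. Choose $j\le t$ with $\alpha_j<y\le\alpha_{j+1}$. On $[0,y]$ we have $|x-\alpha_j|\le y$, and $|x-\alpha_i|\le\alpha_i$ for $i>j$. By (i) and (10),

$$\|\mathbf P_{[0,y]}\mathbf Q_t\|\le\frac y{\alpha_{j+1}}\prod_{i=j+1}^t\frac{\alpha_i}{\alpha_{i+1}}=\frac y{\alpha_{t+1}}.$$

(iii) Take a unit vector in the range of $\mathbf Q_p$. By (ii), its weight on $[0,\delta\lambda_l]$ is at most $(2\delta\lambda_l/c)^2$. Now let $\delta\lambda_l<x\le(1-\delta)c$ and $j>t$.

- If $x\le\alpha_j$, then $|x-\alpha_j|/s_j\le1-x/\alpha_j\le1-\delta$.
- If $x>\alpha_j$, then $|x-\alpha_j|/s_j\le(x-\alpha_j)/(c-\alpha_j)\le1-\delta$.

By (10), the weight on these $x$ is at most $(1-\delta)^{2(p-t)}$. The remaining weight lies above $(1-\delta)c$. ∎

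We can now state the main result.

**Theorem 2.** *Fix $1\le k<l$, $\theta\in[0,1)$ and $\epsilon,\gamma>0$. Let $p=\lceil\gamma\log n\rceil$ and $n\to\infty$.*

*(a) If $2\gamma E_\theta(\epsilon)<1$, there are $n\times n$ matrices on which, with probability tending to 1, all $\theta$-bounded shifts give $\epsilon_{\rm PVE}(p)>\epsilon$. If $k\ge2$ and $2\gamma\log(1+2\epsilon)<1$, the same holds for all the nondecreasing sequences in Theorem 1(b).*

*(b) If $2\gamma E_\theta(\epsilon)>1$, there is a $\theta$-cycle, depending only on $\theta,\epsilon,\gamma$, with which Algorithm 2 gives $\epsilon_{\rm PVE}(p)\le\epsilon$ with probability tending to 1.*

*(c) If $2\gamma\log(1+2\epsilon)>1$, dashSVD (Algorithm 1) gives $\epsilon_{\rm PVE}(p)\le\epsilon$ with probability tending to 1.*

*In (b) and (c), the convergence is uniform over all $\mathbf A$ with $l\le\operatorname{rank}\mathbf A\le n$.*

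Part (a) follows from Theorem 1 with $\delta=1/\log n$ and $\xi$ slightly larger than $\epsilon$. Parts (b) and (c) are proved in Appendix A.

*Remark 2.* For $\theta=0$, Algorithm 2 is the unshifted iteration. So with $p=\lceil\gamma\log n\rceil$, the limiting worst-case error is $e^{1/(2\gamma)}-1$ without shifts, and exactly half of that for dashSVD.

## 4 Performance Analysis

### 4.1 The Best Speed-Up for a Given Cap

By Theorem 2, the best worst-case speed-up over the unshifted iteration is $E_\theta(\epsilon)/\log(1+\epsilon)$ in the limit $n\to\infty$. As $\epsilon\to0$, this tends to

$$S(\theta)=\frac{\sqrt{1-b}}{1-\theta}.$$

Table 1 lists rounded values. Its last column is the value of $q'(1)/d$ approached by Chebyshev polynomials for $[0,\theta]$ as their degree $d$ grows. Chebyshev zeros in the permitted interval are thus not optimal.

**Table 1.** The optimal shift distribution (8) and its speed-up.

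| Cap $\theta$ | Endpoint $b$ | Fraction of shifts at the cap | $S(\theta)$ | $1/\sqrt{1-\theta}$ |
|---|---|---|---|---|
| 0.5 | 0 | 1 | 2 | 1.41 |
| 0.6 | 0.09 | 0.92 | 2.38 | 1.58 |
| 0.75 | 0.34 | 0.74 | 3.26 | 2 |
| 0.9 | 0.70 | 0.47 | 5.50 | 3.16 |
| 0.99 | 0.97 | 0.15 | 18.0 | 10 |

Short cycles can come close to the limit. For example, the zeros $\frac1{10},\frac34,\frac34$ define a $\frac34$-cycle with $q'(1)/3=82/27\approx3.04$.

**Proposition 3.** *Let $z_0\in(0,1)$ solve $z_0\operatorname{artanh}z_0=1$. As $\theta\to1$,*

$$S(\theta)\sqrt{1-\theta}\to(1-z_0^2)^{-1/2}\approx1.81.$$

*Proof.* The left side of (3) is bounded, because $1-u\le2b$. So $\theta\to1$ forces $u\to0$, and then $v^2=1-\theta+\theta u^2\to0$. With $z=u/v$, equation (2) reads $z\operatorname{artanh}z=\operatorname{artanh}(v)/v$, so $z\to z_0$. Finally, $S(\theta)^2(1-\theta)=(1-u^2)/(1-z^2)$. ∎

### 4.2 A Matrix on Which Shifting Hurts

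The design of dashSVD is motivated in [6] by taking the shift as close to $\sigma_l^2/2$ as possible. The following example shows that this target itself is unsafe. It also shows that dashSVD does not always improve on the unshifted iteration.

**Theorem 3.** *Suppose $p\ge2$, $\nu\ge100l$ and $\eta=1/(8p)$. Let $\mathbf A$ be diagonal of order $n=(2p+1)\nu$, with $\nu$ entries equal to 1 and the others equal to $\sqrt\eta$. With probability at least $1-4e^{-\nu/200}$:*

*(a) the unshifted iteration has $\epsilon_{\rm PVE}(p)\le(8p)^{-2p}$;*

*(b) the constant shift $\sigma_l^2/2$ has $\epsilon_{\rm PVE}(t)\ge1/20$ for all $t\le p$;*

*(c) dashSVD has $(200p)^{-2}\le\epsilon_{\rm PVE}(p)\le(8p)^{-2}$.*

*Proof.* Split $\mathbf\Omega$ into the two corresponding blocks. With the stated probability, the singular values of each block lie between $0.8$ and $1.2$ times the square root of its number of rows.

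For a nonzero vector, let $\tau$ be the ratio of its squared components on the eigenvalues $\eta$ and $1$. Its Rayleigh quotient is $1-(1-\eta)\tau/(1+\tau)$. Every vector in the range of $\mathbf Q_0$ has $1/9\le\tau\le1$. Step $t$ multiplies $\sqrt\tau$ by $|\alpha_t-\eta|/(1-\alpha_t)$, which is at most 1 when $0\le\alpha_t\le1/2$.

Without shifts the factor is $\eta$, which gives (a). With $\alpha_t=1/2$, the product of up to $p$ factors is at least $(1-2\eta)^p\ge3/4$. So $\tau\ge1/16$, which gives (b).

For dashSVD, $\alpha_1=0$ gives $\tau\le\eta^2$ from the first step on. This is the upper bound in (c).

A unit vector $\mathbf y$ with weight $f$ on $\eta$ satisfies $\|(\mathbf M-\alpha_t\mathbf I)\mathbf y\|\ge1-\alpha_t-f$. Hence $\alpha_2\ge1/4$, and $\alpha_t\ge(1-\eta^2)/2$ for $t\ge3$. The factors are therefore $\eta$ at step 1, at least $1/4$ at step 2, and at least $1-3\eta$ afterwards. Their product is at least $\eta/8$. After $p$ steps every vector has $\eta^2/576\le\tau\le\eta^2$. Since $\eta\le1/16$, the lower bound follows. ∎

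The order $p^{-2}$ in (c) is the most that dashSVD can lose once its shift has settled.

**Proposition 4.** *Run dashSVD and the unshifted iteration on the same $\mathbf A$ and $\mathbf\Omega$, and denote the unshifted Ritz values by $\hat\lambda_i^0(p)$. If $1\le t<p$ and $\alpha_{t+1}\ge\frac34\alpha_p$, then*

$$\hat\lambda_i(p)\ge\big(1-(p-t)^{-2}\big)\hat\lambda_i^0(p)\qquad\text{for all }i\le l.$$

*Proof.* Put $D=p-t$. For $0\le x\le\alpha_p$ and $t<j\le p$,

$$|x-\alpha_j|/s_j\le\max\{1-x/\alpha_p,\,1/3\}\le e^{-x/\alpha_p}.$$

Let $a=2D/\alpha_p$. By (10), Lemma 1(ii) and integration by parts,

$$\|\mathbf P_{[0,\alpha_p]}\mathbf Q_p\|^2\le\int_0^\infty ae^{-ay}\frac{y^2}{\alpha_{t+1}^2}\,dy=\frac{\alpha_p^2}{2D^2\alpha_{t+1}^2}\le D^{-2}. \tag{11}$$

Write $\rho=\hat\lambda_i^0(p)$. First suppose $\rho\le2\alpha_p$. A unit vector $\mathbf y$ in the range of $\mathbf Q_p$ equals $(\mathbf M-\alpha_p\mathbf I)\mathbf z$ with $\|\mathbf z\|\le1/s_p$. Hölder's inequality gives $\mathbf y^{\mathrm T}|\mathbf M-\alpha_p\mathbf I|\mathbf y\ge1/\|\mathbf z\|\ge\alpha_p$. Since $x=\alpha_p+|x-\alpha_p|-2(\alpha_p-x)_+$, inequality (11) yields $\mathbf y^{\mathrm T}\mathbf{My}\ge2\alpha_p(1-D^{-2})$. This settles the first case.

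Now suppose $\rho>2\alpha_p$. Let $\psi(x)=\prod_{j\le p}(1-\alpha_j/x)$, and work in an eigenbasis of the range of $\mathbf M$. The map $\psi(\mathbf M)$ takes the unshifted subspace bijectively onto the range of $\mathbf Q_p$. Let $\mathbf z$ lie in the span of the $i$ leading unshifted Ritz vectors, and put $\mathbf y=\psi(\mathbf M)\mathbf z$. As $\psi$ is nonnegative and increasing on $[\alpha_p,\infty)$,

$$\sum_{\lambda_h>\alpha_p}(\lambda_h-\rho)y_h^2\ge\psi(\rho)^2\sum_{\lambda_h>\alpha_p}(\lambda_h-\rho)z_h^2\ge0.$$

With (11), this gives $\mathbf y^{\mathrm T}\mathbf{My}\ge\rho(1-D^{-2})\|\mathbf y\|^2$ on an $i$-dimensional subspace. The Courant–Fischer theorem finishes the proof. ∎

*Remark 3.* In Theorem 3 with $p\ge3$, the hypothesis of Proposition 4 holds with $t=2$. So the exponent 2 in Proposition 4 is sharp.

## 5 Conclusions

We have determined the worst-case iteration count of the randomized SVD with shifts capped at $\theta\sigma_l^2$, including its leading constant, for fixed block size and accuracy as the dimension grows. In this sense dashSVD is optimal under its cap $\sigma_l^2/2$ and, for $k\ge2$, among convergent rules with nondecreasing shifts. Its dynamic update matters, since the exact shift $\sigma_l^2/2$ can be far worse. Higher caps give exactly the gains described by (4).

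Non-asymptotic upper bounds for growing block size, and the effect of rounding errors on the optimal cycles, remain to be studied.

## Appendix A: The Proof of Theorem 2(b) and (c)

Let $r=\operatorname{rank}\mathbf A$ and $\mathbf\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. In the basis of left singular vectors, $\mathbf{A\Omega}=\mathbf\Lambda^{1/2}\mathbf G$ with an $r\times l$ standard Gaussian matrix $\mathbf G$. Let $\mathbf G_h$ consist of its first $h$ rows. With $K=\log n$, let $\mathcal E$ be the event

$$\|\mathbf G\|\le2\sqrt n,\qquad\sigma_l(\mathbf G_l)\ge1/K,\qquad\operatorname{cond}(\mathbf G_h)\le K\quad(l\le h\le r).$$

Extend $\mathbf G$ to an infinite sequence of Gaussian rows. Almost surely, each $\operatorname{cond}(\mathbf G_h)$ with $h\ge l$ is finite, and $\mathbf G_h^{\mathrm T}\mathbf G_h/h\to\mathbf I$. So the supremum of these condition numbers is a finite random variable whose law depends only on $l$. It follows that $\Pr(\mathcal E)\to1$ uniformly in $\mathbf A$.

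The rest of the argument is deterministic on $\mathcal E$. One lemma covers both algorithms.

**Lemma 2.** *Fix a $\theta$-cycle $q$ and $\epsilon>0$. Let $N=N(n)=\Theta(\log n)$ be integers with*

$$\liminf_{n\to\infty}\frac{2N\log q(1+\epsilon)}{\log n}>1.$$

*For $p_0\ge0$ and levels $0<c_1\le c_2\le\dots\le\lambda_l$, put*

$$\varphi_j(x)=x^{p_0+1/2}\prod_{h=1}^jq(x/c_h),\qquad\mathbf Y_j=\varphi_j(\mathbf\Lambda)\mathbf G.$$

*Let $\rho_j$ be the smallest Ritz value on the range of $\mathbf Y_j$. Suppose that $\mathcal E$ holds and that $c_{j+2}\ge\rho_j$ for all $j$.*

*If $i\le k$ and $\lambda_i\ge(1+\epsilon)c_N$, then for every $j\ge N$ the $i$-th Ritz value on the range of $\mathbf Y_j$ is at least $\lambda_i-o(1)\lambda_l$. The $o(1)$ term does not depend on $\mathbf A$, $\mathbf G$, $p_0$ or the levels.*

*Proof.* Let $T_j$ be the spectral norm of the submatrix of $\mathbf Y_j$ formed by the rows $h>l$. Let $T_j(y)$ be the same norm for the rows with $h>l$ and $\lambda_h<y$. Put $R_j=T_j/\varphi_j(\lambda_i)$. By (7) and $\mathcal E$,

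$$R_j\le R_{j-1},\qquad R_0^2\le4n\lambda_l/\lambda_i. \tag{12}$$

Fix $\delta\in(0,1)$ so small that

$$\beta=\frac{q((1+\delta)^2)}{q(1+\epsilon)}$$

satisfies $n\beta^{2N}\le n^{-\zeta}$ for some $\zeta>0$ and all large $n$. In particular $\beta<1$.

*Step 1: the tail is controlled by its part below the current level.* We claim that, for $j\ge1$,

$$T_j\le K'\,T_j(y),\qquad\text{where }y=(1+\delta)c_{j+2},\quad K'=\sqrt{1+K^2/\delta}. \tag{13}$$

This is trivial if $y>\lambda_l$. Otherwise let $J\ge l$ be the number of eigenvalues that are at least $y$. Choose a unit vector $\mathbf z\in\mathbb R^l$ such that $\mathbf Y_j\mathbf z$ has Rayleigh quotient $\rho_j$. Let $H$ and $L$ be the squared norms of the first $J$ and of the remaining coordinates of $\mathbf Y_j\mathbf z$. Then

$$yH\le\rho_j(H+L)\le\frac{y(H+L)}{1+\delta}.$$

Thus $\delta H\le L\le T_j(y)^2$.

For $h\le J$ put $\omega_h=\varphi_j(\min\{\lambda_h,\lambda_l\})^2$, and put $\omega_{J+1}=0$. Since $\varphi_j$ is positive and increasing on $[y,\infty)$, these numbers are nonincreasing in $h$. They are constant for $h\le l$. Writing $\mathbf g_h^{\mathrm T}$ for the rows of $\mathbf G$, summation by parts gives

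$$\mathbf W:=\sum_{h\le J}\omega_h\mathbf g_h\mathbf g_h^{\mathrm T}=\sum_{h=l}^J(\omega_h-\omega_{h+1})\mathbf G_h^{\mathrm T}\mathbf G_h.$$

This is a nonnegative combination of positive definite matrices with condition number at most $K^2$. Therefore

$$\|\mathbf W\|\le K^2\mathbf z^{\mathrm T}\mathbf{Wz}\le K^2H.$$

Rows $l+1,\dots,J$ of $\mathbf Y_j$ have squared spectral norm at most $\|\mathbf W\|$. So $T_j^2\le T_j(y)^2+K^2H$, which proves (13).

*Step 2: almost every cycle gains the factor $\beta$.* Divide $1,\dots,N$ into consecutive groups of $B=\lfloor\sqrt N\rfloor$ indices, leaving fewer than $B$ over. Consider a group $j+1,\dots,j'$, and put $y=(1+\delta)c_{j'+2}$. By (13) and (7),

$$R_{j'}\le K'R_j\prod_{h=j+1}^{j'}\frac{q(y/c_h)}{q(\lambda_i/c_h)}.$$

Each factor of the product is at most $\beta$ in either of two cases.

- If $c_{j'+2}\le(1+\delta)c_{j+1}$, then $y/c_h\le(1+\delta)^2$ and $\lambda_i/c_h\ge1+\epsilon$.
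- If $c_{j'+2}\le\beta\lambda_l/2$, then $y\le\beta\lambda_i$. Each zero $a$ of $q$ contributes $(y-ac_h)/(\lambda_i-ac_h)\le y/\lambda_i\le\beta$.

To count the other groups, put $\tilde c_h=\max\{c_h,\beta\lambda_l/(2+2\delta)\}$. Each such group has $\tilde c_{j'+2}>(1+\delta)\tilde c_{j+1}$. The sequence $\tilde c_h$ is nondecreasing and grows in total by a factor at most $4/\beta$. Each of its increments is counted by at most two groups. So there are at most $2\log(4/\beta)/\log(1+\delta)=O(1)$ such groups.

On these groups and on the leftover indices we use (12). For all $j\ge N$, we obtain

$$R_j^2\le4n\frac{\lambda_l}{\lambda_i}(K')^{2N/B}\beta^{2N-O(B)}\le n^{-\zeta+o(1)}\frac{\lambda_l}{\lambda_i}. \tag{14}$$

*Step 3: from the tail to the Ritz value.* Let $\mathbf x\in\mathbb R^l$ be supported on its first $i$ coordinates, and consider $\mathbf Y_j\mathbf G_l^{-1}\mathbf x$. Its first $i$ coordinates have norm at least $\varphi_j(\lambda_i)\|\mathbf x\|$. Coordinates $i+1,\dots,l$ vanish, and the others have norm at most $KT_j\|\mathbf x\|$. Its Rayleigh quotient is therefore at least

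$$\frac{\lambda_i}{1+K^2R_j^2}\ge\lambda_i-\lambda_iK^2R_j^2.$$

These vectors form an $i$-dimensional subspace. The lemma follows from (14) and the Courant–Fischer theorem. ∎

In the two proofs below we imagine the algorithm continued beyond step $p$, so that all levels $c_j$ are defined.

**Proof of Theorem 2(b).** By Proposition 2, choose a $\theta$-cycle $q$ of degree $d$ with $2\gamma\log q(1+\epsilon)>d$. Algorithm 2 produces the subspaces of Lemma 2 with $p_0=p\bmod d$, $N=\lfloor p/d\rfloor$ and $c_j=\rho_{j-1}$.

Because $|q|\le1$ on $[0,1]$ and $q\ge1$ on $[1,\infty)$, we have

$$(x-c_j)\,q(x/c_j)^2\ge x-c_j\qquad\text{for all }x\ge0.$$

Hence a Rayleigh quotient that is at least $c_j$ before cycle $j$ is at least $c_j$ after it. Thus $\rho_j\ge\rho_{j-1}$. Also $0<\rho_0$ and $\rho_j\le\lambda_l$. So the levels satisfy the hypotheses of Lemma 2.

Let $i\le k$. If $\lambda_i\ge(1+\epsilon)c_N$, Lemma 2 gives $\lambda_i-\hat\lambda_i(p)\le o(1)\lambda_l$. Otherwise $\hat\lambda_i(p)\ge\rho_N\ge c_N$, and $\lambda_i-\hat\lambda_i(p)<\epsilon c_N\le\epsilon\lambda_l$. Since $\lambda_l\le\lambda_{k+1}$, the error is at most $\epsilon$ on $\mathcal E$ for large $n$. ∎

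**Proof of Theorem 2(c).** Choose $\epsilon'\in(0,\epsilon)$ with $2\gamma\log(1+2\epsilon')>1$. We apply Lemma 2 with $\epsilon'$ in place of $\epsilon$, and with

$$q(x)=2x-1,\qquad p_0=1,\qquad c_j=2\alpha_{j+1},\qquad N=p-\lceil\sqrt p\,\rceil.$$

Then $\mathbf Y_j$ spans the range of $\mathbf Q_{j+1}$. By (1) and Lemma 1(i), the levels are positive, nondecreasing and at most $\lambda_l$. Moreover,

$$\rho_j=\hat\lambda_l(j+1)\le s_{j+2}+\alpha_{j+2}=c_{j+2}.$$

Let $i\le k$. If $\lambda_i\ge(1+\epsilon')c_N$, Lemma 2 with $j=p-1$ gives $\lambda_i-\hat\lambda_i(p)\le o(1)\lambda_l$.

Otherwise $c_N>\lambda_l/(1+\epsilon')$. Lemma 1(iii), with $t=N$ and $\delta=p^{-1/4}$, gives $\hat\lambda_i(p)\ge\hat\lambda_l(p)\ge(1-o(1))c_N$. Hence

$$\lambda_i-\hat\lambda_i(p)\le(\epsilon'+o(1))\lambda_l.$$

In both cases the error is at most $\epsilon$ on $\mathcal E$ for large $n$. ∎
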